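# A Short Proof of the Lower Semicontinuity Theorem for Linear Systems with a Convex Exact Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a system in $\mathbb{R}^n$ formed by linearly independent equations and arbitrarily many linear inequalities, with bounded left-hand side if equations are present. Amaya, Bosch and Goberna proved that its feasible set in a fixed convex set $X$ is lower semicontinuous under uniform perturbations of the data, provided that the interior of $X$ contains a strong Slater point. This note gives a short, self-contained proof. Each equation is turned into an inequality, in each of the two possible directions, and is recovered from the fact that an affine function which changes sign on a segment vanishes on it. The same argument characterizes lower semicontinuity at every consistent system, for every convex $X$, with no boundedness or interiority assumption.

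**Mathematics Subject Classification:** Primary: 49K40, 90C34; Secondary: 15A39, 90C05.

**Key words:** Feasible set mapping, lower semicontinuity, strong Slater point, linear semi-infinite systems.

## 1 Introduction

Let $X$ be a non-empty subset of $\mathbb{R}^n$, the *exact constraint set*, and let

$$\sigma=\{a_t'x\ge b_t,\ t\in W;\ a_t'x=b_t,\ t\in E\}$$

be a linear system. The index sets $W$ and $E$ are disjoint and of any cardinality, and $T:=W\cup E\neq\emptyset$. We write $\Theta$ for the space of all systems

$$\sigma_1=\{c_t'x\ge d_t,\ t\in W;\ c_t'x=d_t,\ t\in E\},$$

with the topology of the extended distance

$$d(\sigma_1,\sigma)=\sup_{t\in T}\max\{\|c_t-a_t\|_\infty,\ |d_t-b_t|\}.$$

The *feasible set mapping* $\mathcal F^X$ sends $\sigma_1$ to the set of its solutions in $X$. We put $F^X:=\mathcal F^X(\sigma)$.

Amaya, Bosch and Goberna [1] study the continuity properties of $\mathcal F^X$. This note concerns their central result, [1, Proposition 13]:

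> *Suppose that $X$ is convex and that $\operatorname{int}X$ contains a strong Slater point of $\sigma$. If $E\ne\emptyset$, suppose also that $\{a_t,\ t\in T\}$ is bounded and that the vectors $a_t$, $t\in E$, are linearly independent. Then $\mathcal F^X$ is lower semicontinuous at $\sigma$.*

Combining it with results from [2] and [6], they characterize lower semicontinuity for $X=\mathbb{R}^n$, assuming bounded coefficients when $E\neq\emptyset$ [1, Proposition 14].

Without equations the matter is easy, because a strong Slater point still solves every nearby system (see [6] for $X=\mathbb{R}^n$). With equations no single point can do so. The proof in [1] distinguishes four cases. It completes the equations to a square system, follows the solution by Cramer's rule, and confines that solution to a simplex of points which satisfy the perturbed inequalities.

There are two other familiar routes. The first corrects a nominal solution with the pseudoinverse of the perturbed matrix (see [4] for a recent use with finite systems). It needs the persistence of the rank, the continuity of the pseudoinverse and a control of the inequalities at a moving point. The second is Robinson's stability theory [9], which applies to closed convex $X$ and bounded coefficients and rests on a generalized open mapping theorem. Quantitative results for infinite systems with equations appear in [3] and [7].

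The proof given here applies the easy argument for inequalities to the $2^{|E|}$ systems obtained by replacing each equality sign with $\ge$ or $\le$. Perturbed constraints then have to be estimated only at finitely many points, chosen before the perturbation. Nothing needs to be known about the rank, the determinant or the inverse of a perturbed matrix, and no separation, compactness or open mapping argument is used.

Both ingredients have precedents. Lemma 1, for finite systems of equations with free or non-negative variables, is due to Rohn [10], and such sign patterns are a standard tool for interval equations [5, Chapter 2]. See also [8] and [11] for related results on convex sets. The sliding of a strong Slater point towards a given solution is classical. It is used in [1], as is the convex hull of finitely many points that remain feasible for the inequalities. The contribution of this note is to combine these ideas so that the equations need no perturbation analysis of their own.

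Section 2 contains the notation and the lemma on sign patterns. Section 3 proves the theorem. Section 4, which is not needed for that proof, derives converse statements, including [1, Proposition 14]. Section 5 gives the conclusions.

## 2 Preliminaries

The mapping $\mathcal F^X$ is *lower semicontinuous* (lsc) at $\sigma$ if every open set that meets $F^X$ also meets $\mathcal F^X(\sigma_1)$ for all $\sigma_1$ close enough to $\sigma$. A *strong Slater* (SS) *point* of $\sigma$ is a solution $z$ for which there is $\varepsilon>0$, called a *margin*, with $a_t'z-b_t\ge\varepsilon$ for all $t\in W$. As in [1], $\Theta_c^X$ denotes the set of systems having a solution in $X$, and $\widehat\Theta$ the set of systems whose left-hand side vectors form a bounded set.

Let $S$ be the set of *sign patterns*, i.e., of functions $s:T\to\{-1,1\}$ such that $s_t=1$ for all $t\in W$. For $\sigma_1\in\Theta$ and $s\in S$, define the inequality system

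$$\sigma_1^s:=\{s_t(c_t'x-d_t)\ge0,\ t\in T\}.$$

Thus $x$ is an SS point of $\sigma^s$ when $\inf_{t\in T}s_t(a_t'x-b_t)>0$. A solution of $\sigma_1$ solves every $\sigma_1^s$. The following lemma goes in the opposite direction.

**Lemma 1** (cf. [10]) *Let $E$ be finite, $\sigma_1\in\Theta$, and $K\subset\mathbb{R}^n$ convex. If $K$ contains a solution of $\sigma_1^s$ for each $s\in S$, then $K$ contains a solution of $\sigma_1$.*

**Proof:** We use induction on the number of equations, the case of none being trivial. Choose one equation of $\sigma_1$ and replace its equality sign first with $\ge$ and then with $\le$. By the induction hypothesis, the two resulting systems have solutions $p$ and $q$ in $K$. Every point of the segment $[p,q]\subset K$ satisfies the other constraints, and some point of it satisfies the chosen equation. $\square$

## 3 Lower semicontinuity of $\mathcal F^X$

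We first apply the usual argument for inequalities to all the systems $\sigma^s$ at once.

**Lemma 2** *Let $X$ be convex and $E$ finite. If $X$ contains an SS point $x^s$ of $\sigma^s$ for each $s\in S$, then $\mathcal F^X$ is lsc at $\sigma$.*

**Proof:** It suffices to consider an open ball $U$ centered at a point $\overline x\in F^X$. As $S$ is finite, the points $x^s$ have a common margin $\varepsilon$, and we can fix $\lambda\in\,]0,1]$ such that

$$y^s:=(1-\lambda)\overline x+\lambda x^s\in U\cap X\quad\text{for all }s\in S.$$

Since $\overline x$ solves $\sigma^s$, we have $s_t(a_t'y^s-b_t)\ge\lambda\varepsilon$. Hence, for any $\sigma_1\in\Theta$,

$$s_t(c_t'y^s-d_t)\ \ge\ \lambda\varepsilon-(1+\|y^s\|_1)\,d(\sigma_1,\sigma)\quad\text{for all }t\in T.$$

So, if $\sigma_1$ is close enough to $\sigma$, then $y^s$ solves $\sigma_1^s$ for every $s\in S$. By Lemma 1, $\sigma_1$ has a solution in $U\cap X$. $\square$

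The theorem of Amaya, Bosch and Goberna follows.

**Proposition 3** ([1, Proposition 13]) *Let $X$ be convex, and let $\operatorname{int}X$ contain an SS point $z$ of $\sigma$. If $E\neq\emptyset$, assume also that $\sigma\in\widehat\Theta$ and that the vectors $a_t$, $t\in E$, are linearly independent. Then $\mathcal F^X$ is lsc at $\sigma$.*

**Proof:** If $E=\emptyset$, this is Lemma 2. Otherwise, by linear independence, $E$ is finite and for each $s\in S$ there is $v\in\mathbb{R}^n$ with $a_t'v=s_t$ for all $t\in E$. Let $\varepsilon$ be a margin of $z$ and $k:=\sup_{t\in T}|a_t'v|<\infty$. For $\rho>0$, the point $x^s:=z+\rho v$ satisfies

$$s_t(a_t'x^s-b_t)=\rho\quad(t\in E),\qquad a_t'x^s-b_t\ge\varepsilon-\rho k\quad(t\in W).$$

For small $\rho$ it is therefore an SS point of $\sigma^s$ lying in $X$, and Lemma 2 applies. $\square$

## 4 Characterizations of the lsc property

We say that $\sigma$ is *stably consistent* if $\sigma\in\operatorname{int}\Theta_c^X$. We say that it is *RHS-stably consistent* if, for some $\varepsilon>0$, the system $\{a_t'x\ge d_t,\ t\in W;\ a_t'x=d_t,\ t\in E\}$ has a solution in $X$ whenever $\sup_{t\in T}|d_t-b_t|\le\varepsilon$. Let $L$ be the linear span of $X-X$, and let $\operatorname{rint}X$ be the relative interior of $X$.

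The next result shows that the hypothesis of Lemma 2 is also necessary. For closed $X$ and bounded coefficients, the equivalence of (i)–(iii) is essentially contained in [9].

**Proposition 4** *Let $X$ be convex and $\sigma\in\Theta_c^X$. The following are equivalent:*

*(i) $\mathcal F^X$ is lsc at $\sigma$;*

*(ii) $\sigma$ is stably consistent;*

*(iii) $\sigma$ is RHS-stably consistent;*

*(iv) $X$ contains an SS point $x^s$ of $\sigma^s$ for each $s\in S$.*

*When they hold, the orthogonal projections onto $L$ of the vectors $a_t$, $t\in E$, are linearly independent.*

**Proof:** For (i)$\Rightarrow$(ii), take $\mathbb{R}^n$ as the open set. The implication (ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(iv). Take for $x^s$ a solution in $X$ corresponding to the right-hand side $d_t=b_t+\varepsilon s_t$, $t\in T$.

(iv)$\Rightarrow$(i). Fix $\overline x\in F^X$. Let $u=\sum_{t\in E}\mu_ta_t$, where the scalars $\mu_t$ are not all zero and only finitely many are non-zero. Choose $s\in S$ with $\mu_t=|\mu_t|s_t$ for all $t\in E$. Then

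$$u'(x^s-\overline x)=\sum_{t\in E}|\mu_t|\,s_t(a_t'x^s-b_t)>0,$$

so $u$ is not orthogonal to $L$. This proves the last assertion of the proposition. In particular $|E|\le n$, and Lemma 2 gives (i). $\square$

When the left-hand side is bounded, the points $x^s$ can be replaced with a single one. This gives a converse of Proposition 3 which also covers sets $X$ with empty interior.

**Proposition 5** *Let $X$ be convex and $\sigma\in\Theta_c^X\cap\widehat\Theta$. Then $\mathcal F^X$ is lsc at $\sigma$ if and only if $\operatorname{rint}X$ contains an SS point of $\sigma$ and the orthogonal projections onto $L$ of the vectors $a_t$, $t\in E$, are linearly independent.*

**Proof:** For sufficiency, repeat the proof of Proposition 3. The independence of the projections allows us to take $v\in L$, so that $z+\rho v\in X$ for small $\rho$.

For necessity, Proposition 4 gives the independence, hence the finiteness of $E$, and also (iv). Consider the convex set

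$$K:=\Big\{x\in\operatorname{rint}X\ \Big|\ \inf_{t\in W}(a_t'x-b_t)>0\Big\},$$

where $\inf\emptyset=+\infty$. Since $\sigma\in\widehat\Theta$, the SS points of each $\sigma^s$ form an open set. This open set meets $X$ by (iv). It therefore meets $\operatorname{rint}X$, which is dense in $X$, and any point of that intersection lies in $K$. By Lemma 1, $K$ contains a solution of $\sigma$, which is the required SS point. $\square$

For $X=\mathbb{R}^n$ we recover [1, Proposition 14], without its assumption that $b$ be bounded when $E\ne\emptyset$.

**Corollary 6** *Let $X=\mathbb{R}^n$, and let $\sigma$ be consistent, with $\sigma\in\widehat\Theta$ if $E\ne\emptyset$. Each of the statements (i)–(iii) of Proposition 4 holds if and only if $\sigma$ has an SS point and the vectors $a_t$, $t\in E$, are linearly independent.*

**Proof:** If $E=\emptyset$, the condition is statement (iv) of Proposition 4. Otherwise, combine Propositions 4 and 5, with $L=\mathbb{R}^n$. $\square$

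The following example shows that boundedness cannot be dropped from Proposition 3, whereas Proposition 4 still decides the question without it.

**Example 7** Let $X=\mathbb{R}$ and $\sigma=\{rx\ge-1,\ r=1,2,\dots;\ x=\beta\}$, with $\beta\ge0$. The inequalities together amount to $x\ge0$, and $\beta$ is an SS point of $\sigma$.

(a) If $\beta=0$, the system $\sigma^s$ containing $-x\ge0$ has no SS point. Hence $\mathcal F^X$ is not lsc at $\sigma$.

(b) If $\beta>0$, then $2\beta$ and $0$ are SS points of the systems containing $x\ge\beta$ and $x\le\beta$, respectively. Hence $\mathcal F^X$ is lsc at $\sigma$, although $\sigma\notin\widehat\Theta$.

## 5 Conclusions

For a convex exact constraint set, lower semicontinuity at a consistent system is a question about inequalities alone. It holds exactly when every way of orienting the equations yields a system with an SS point in $X$. Under the hypotheses of [1, Proposition 13], these points are small displacements of a single SS point, and boundedness serves only to justify that displacement.

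The $2^{|E|}$ systems need not be examined in practice when the left-hand side is bounded, since Proposition 5 then applies. For instance, let $\sigma=\{Ax=b\}$ be a finite system with a solution in $X$.

- If $X=\mathbb{R}^n_+$, then $\mathcal F^X$ is lsc at $\sigma$ exactly when some solution has all its coordinates positive and the rows of $A$ are linearly independent, as found in [1, Section 7].
- If $X=\{x\in\mathbb{R}^n_+\mid x_1+\dots+x_n=1\}$, then $\mathcal F^X$ is lsc at $\sigma$ exactly when some solution in $X$ has all its coordinates positive and the rows of $A$, together with $(1,\dots,1)$, are linearly independent. Here $\operatorname{int}X=\emptyset$, so [1, Proposition 13] does not apply.
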